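\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\1{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bt}{\mathbf{t}}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\begin{document}

\title[Minimax rates for return levels from block sums]{Minimax rates to infer high return levels from block sums under unknown time dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Return levels of heavy rainfall are often inferred from one number per block of days. The stable sums method of Buritic\'a and Naveau keeps the sum of the $\alpha$-th powers, where $\alpha$ is the tail index, because the tail of this sum is asymptotically insensitive to clustering. We determine how accurate such a reduction can be. We consider stationary, $r$-dependent, regularly varying series whose margin is exactly Pareto above a known threshold, with known $\alpha$. From $n$ daily values, return levels can then be estimated with relative error $n^{-1/2}$. From the $\alpha$-power sums of disjoint blocks, the minimax error is of order $1/\log n$, for every $r\ge4$ and every block length between $2$ and $n^{1-\eta}$, $\eta>0$. More generally, if $r\ge 4m$ and the blocks are longer than $m$, then $m$ power sums with distinct bounded exponents $p_i$ give the rate $\prod_i(|p_i-\alpha|+1/\log n)$. For a fixed block length $b$ and $r\ge4b$, we classify all continuous, symmetric, scale-free block summaries. Unless a summary retains every order statistic, its rate is $(\log n)^{-\nu}$, for an explicit integer $\nu$ no larger than the number of statistics kept. For independent blocks and $\nu\ge1$ we also find the exact constant.
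\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Flood protection is designed from rainfall levels that are exceeded once in several decades. To estimate them, it is common to cut the daily record into blocks and to keep one number from each, classically the maximum. Since heavy rain tends to persist, the law of the maximum is tied to the daily law through the extremal index \cite{leadbetter}, which has to be estimated separately. Buritic\'a and Naveau \cite{BN} avoid this step. They keep the sum of the $\alpha$-th powers of the observations, where $\alpha$ is the tail index, and fit a stable law to these sums. Their method rests on a result of \cite{BMW}: to first order, clustering has no effect on the tail of such a sum.

Our goal is to find out how far this approach can be improved, either by a better estimator or by a better choice of the numbers kept. We work in a favourable setting. The tail index is known, the margin is exactly Pareto above a known threshold, and observations more than $r$ days apart are independent. As in \cite{BN}, the series is regularly varying, and nothing is assumed about the speed at which its clusters approach their limiting shape. Counting exceedances in a record of length $n$ then gives all high return levels with relative error $n^{-1/2}$.

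We show that, for $r\ge4$, no estimator built on the $\alpha$-power sums has a worst-case error of smaller order than $1/\log n$, even with blocks of two days. This order is attained. The choice made in \cite{BN} is nevertheless the best of its kind. When the blocks are longer than $m$ and $r$ is at least four block lengths, no $m$ continuous, symmetric and scale-free statistics of a block can beat $(\log n)^{-m}$. For fixed $r$, this bound is reached by $m$ power sums whose exponents lie within $1/\log n$ of $\alpha$.

Section~\ref{sec:asymptotics} explains the mechanism and reviews earlier work. The model and our estimator are given in Section~\ref{sec:algorithm}. Section~\ref{sec:models} constructs the least favourable series. The theorems are stated in Section~\ref{sec:theory}, and Section~\ref{sec:conclusions} concludes. All proofs are in the appendix.

\subsection{Motivation}\label{sec:motivation}
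Take $\alpha=1$, and suppose that storms of total amount $e^y$ occur with intensity $e^{-y}dy$. A proportion $\pi(y)$ of them fall in two equal daily amounts, and the others fall on one day. Daily amounts $e^y$ then occur with intensity
\[
\big(1-\pi(y)+\pi(y+\log 2)\big)\,e^{-y}\,dy .
\]
If $\pi$ is constant, clustering has no effect. This is the invariance used in \cite{BN}. If $\pi$ is linear, the daily amounts are still exactly Pareto, but their return levels are multiplied by $1+\pi'\log2$, and the storm totals are unchanged. A proportion cannot increase linearly for ever. However, $n$ days of data only reach $y\approx\log n$, which leaves room for a slope of order $1/\log n$.

This computation ignores one source of information. In a stationary series, some storms straddle the boundary between two blocks, and the two sums then reveal how the storm was divided. The construction of Section~\ref{sec:models} cancels this information exactly.

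\section{Asymptotics of block summaries}\label{sec:asymptotics}

Let $(X_t)_{t\in\mathbb Z}$ be a non-negative stationary series, regularly varying with index $\alpha>0$ in the sense of \cite{BS}. We cut $X_1,\dots,X_n$ into the disjoint blocks
\[
B_i=(X_{(i-1)b+1},\dots,X_{ib}),\qquad i=1,\dots,\lfloor n/b\rfloor .
\]
For $x\in[0,\infty)^b$ we write $S_p(x)=\sum_t x_t^p$. Under anti-clustering and vanishing-small-values conditions, and for long blocks and high levels $u$, \cite{BMW} prove that
\[
\P(S_p(B_1)>u^p)\sim b\,c(p)\,\P(X_0>u),\qquad c(\alpha)=1 .
\]

To see what a statistic of the block can hide, put $Z_t=X_t^\alpha$. Take two storm profiles $q^+,q^-\in[0,1]^N$, on the scale of $Z$, which the statistic cannot tell apart. Among the storms of amplitude $e^y$, move a proportion $g(y)$ from the profile $q^-$ to the profile $q^+$. The intensity of daily amounts changes by $e^{-y}Ag(y)\,dy$, where
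\begin{equation}\label{eq:A}
Ag(y)=\sum_{l=1}^N q_l^+\,g(y-\log q_l^+)-\sum_{l=1}^N q_l^-\,g(y-\log q_l^-).
\end{equation}
Zero entries are omitted from all sums of this kind. The operator $A$ multiplies the function $e^{-zy}$ by
\begin{equation}\label{eq:Delta}
\Delta(z)=\sum_{l=1}^N (q_l^+)^{1+z}-\sum_{l=1}^N (q_l^-)^{1+z}.
\end{equation}
Observing $S_p$ forces $\Delta$ to vanish at $p/\alpha-1$. Thus $c(\alpha)=1$ corresponds to a zero at the origin. If that zero has order $\nu$, then $A$ maps polynomials of degree $\nu$ to non-zero constants. A polynomial which is bounded on $[0,\log n]$ can therefore shift the return levels by an amount of order $(\log n)^{-\nu}$.

For sums of a fixed number of risks with tail index one, the insensitivity to dependence appears in \cite{BFG}. The first term it does not remove is $\Delta'(0)$, a difference of entropies. A term of this type also enters the centring of stable limits of index one \cite{BPS}. Under arbitrary dependence, the tail of a sum of $b$ unit Pareto variables can be inflated by a factor of order $\log b$ \cite{VW}. The variation of clustering with the level is a known practical concern \cite{ET}. Asymptotic normality of estimators based on $\ell^\alpha$-blocks is proved in \cite{BW}, under assumptions which make their bias negligible. Minimax bounds for tail parameters from independent observations are given in \cite{HW,drees01,novak}. For quantile estimation from the order statistics of a time series we refer to \cite{drees03}, and for a comparison of block maxima with threshold methods to \cite{BZ}. We are not aware of an earlier lower bound for inference from power sums under unknown dependence.

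Some of our tools are borrowed. We use the Borsuk--Ulam theorem as it is used for nonlinear widths in \cite{DHM}. We solve an equation of convolution type by dividing by its symbol on a well-chosen circle, a classical device; see \cite{malgrange}. The lower bounds end with Le Cam's two-point argument.

\section{Algorithm}\label{sec:algorithm}

\subsection{Preliminaries}
\begin{definition}\label{def:summary}
A \emph{summary} with $m$ components is a continuous map $G:[0,\infty)^b\to\R^m$ which is invariant under permutations of the coordinates and is \emph{scale-free}:
\[
G(x)=G(x')\quad\Longrightarrow\quad G(ax)=G(ax')\ \text{ for all }a>0 .
\]
It is \emph{mergeable} if $G(x,0)=G(x',0)$ implies $G(x,v)=G(x',v)$, for all $l\le b$, all $x,x'\in[0,\infty)^l$ and all $v\in[0,\infty)^{b-l}$. It \emph{determines} a function $F$ if $F$ is constant on the level sets of $G$. It is \emph{lossless} if it determines all the order statistics of the block, and \emph{lossy} otherwise.
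\end{definition}

Vectors of power sums, the block maximum and the $m$ largest values are mergeable summaries. A continuous function determined by $G$ is a Borel function of $G$, because it factors continuously through $G$ on each cube $[0,k]^b$. For $p>0$ we set
\[
M_{p,i}(x)=\sum_{t=1}^b x_t^p(\log x_t)^i,\qquad i\ge0 .
\]
The \emph{order} $\nu_p(G)$ is the smallest $i$ such that $G$ does not determine $M_{p,i}$. It is infinite if there is no such $i$.

\subsection{Model assumptions}\label{sec:assumptions}
Fix $\alpha>0$ and an integer $r\ge1$. Let $\cP_r$ be the class of non-negative, stationary, regularly varying series such that $(X_t)_{t\le0}$ and $(X_t)_{t>r}$ are independent and
\begin{equation}\label{eq:pareto}
\P(X_t>x)=Cx^{-\alpha},\qquad x\ge1,
\end{equation}
for some unknown $C\in[1/(11r),1]$. The lower limit only serves to keep $C$ away from zero. Finitely dependent series are the basic example given for the assumptions of \cite[Section 6]{BN}.

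For a period $T>11r$, the return level is $z_T=(CT)^{1/\alpha}$. We study the minimax relative error
\begin{equation}\label{eq:risk}
\cR_n(G)=\inf_{\widehat z}\ \sup_{\cP_r}\ \E\big|\log(\widehat z/z_T)\big| ,
\end{equation}
where $\widehat z$ ranges over all positive, possibly randomised, functions of $(G(B_i))_{i\le n/b}$. This quantity does not depend on $T$. Throughout, $L=\log n$.

\subsection{Choice of the algorithm inputs}\label{sec:inputs}
Suppose that $b\le n^{1-\eta}$ for some $\eta\in(0,1)$. Fix a smooth probability density $\psi$ supported in $[1-\eta/2,1-\eta/4]$, and put $w(y)=\psi(y/L)/L$. By \eqref{eq:pareto},
\begin{equation}\label{eq:unbiased}
\E[Z_t\,w(\log Z_t)]=C .
\end{equation}
We aim to recover the sum of these terms over a block from its summary.

Choose $\epsilon_1,\dots,\epsilon_j\in[-\eta/8,\eta/8]$, not necessarily distinct, and let $\cD=\prod_{i=1}^j(d/dy-\epsilon_i)$. We require that $G$ determines $\sum_t Z_tf(\log Z_t)$ for every solution $f$ of $\cD f=0$. For power sums, we take those of the numbers $p_i/\alpha-1$ which lie in $[-\eta/8,\eta/8]$. For a summary with $\nu_\alpha(G)\ge j$, we take $\epsilon_1=\dots=\epsilon_j=0$.

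\subsection{Algorithm}\label{sec:algo}
The estimator is computed in four steps.
\begin{enumerate}
\item For each non-zero block, compute $Y=(1+\epsilon_1)^{-1}\log\sum_t Z_t^{1+\epsilon_1}$.
\item Find the solution $f_Y$ of $\cD f=0$ whose derivatives of orders $0,\dots,j-1$ at $Y$ agree with those of $w$.
\item Compute $\Phi=\sum_t Z_tf_Y(\log Z_t)$. For a zero block, put $\Phi=0$.
\item Let $\widetilde C$ be the average of $\Phi/b$ over the blocks, and let $\widehat C$ be the point of $[1/(11r),1]$ nearest to $\widetilde C$. Return $\widehat z_T=(\widehat CT)^{1/\alpha}$.
\end{enumerate}
With the single sum $S=S_\alpha$, this gives $\Phi=S\,w(\log S)$. With $j=2$ and $\epsilon_1=\epsilon_2=0$, it gives $\Phi=S\,w(\log S)-S\,\mathcal H\,w'(\log S)$, where $\mathcal H=-\sum_t(Z_t/S)\log(Z_t/S)$ is the entropy of the block.

\section{Storm models}\label{sec:models}

We build the series $Z_t=X_t^\alpha$, and we regard summaries as functions of the $Z_t$. This change of variable preserves all the properties in Definition~\ref{def:summary}. Let $2\le N\le b$. Two profiles $q^+,q^-\in[0,\infty)^N$ are \emph{twins} for $G$ if $G(q^+,0)=G(q^-,0)$. As $G$ is scale-free, we may assume in this section that each profile has sum at most $1/2$.

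\subsection{Placements}
A \emph{placement} $\bt=(t_1<\dots<t_N)$ lists the days on which the $N$ amounts of a profile fall. We use $2N-1$ placements, each with a sign $\sigma(\bt)$:
\begin{align*}
\sigma(\bt)=+1:&\quad t_l=l-j, && j=1,\dots,N,\\
\sigma(\bt)=-1:&\quad t_l=l-j-\1(l\le j), && j=1,\dots,N-1 .
\end{align*}
The positive placements are runs of consecutive days which contain day $0$. The negative ones are interrupted by a dry day at $0$. For $N=2$, the positive placements are $(0,1)$ and $(-1,0)$, and the negative one is $(-1,1)$. We shall see that their signed sum behaves like a storm which no block boundary can cut.

\subsection{Models}
The parameters are a number $\kappa\in[1,2]$ and a Borel function $g:(0,\infty)\to[-1,1]$ which tends to zero at infinity. Put
\[
k_g(y)=\frac12\sum_{l=1}^N(q_l^++q_l^-)+\frac{Ag(y)}{4N-2}\in[0,1].
\]
A \emph{storm} is a random vector indexed by the days $1-N,\dots,N-1$. It is of one of three kinds, and its unspecified entries are zero.

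\smallskip\noindent
{\bf Cluster.} This kind has probability $1/4$. Draw $y$ from the standard exponential law. Choose a profile $q^\pm$ and a placement $\bt$ with probability $(1\pm\sigma(\bt)g(y))/(4N-2)$. Put the amount $e^yq_l^\pm$ on day $t_l$, for $l=1,\dots,N$.

\smallskip\noindent
{\bf Single day.} Put the amount $e^y$ on day $0$, where $y>0$ has the defective density $\frac14e^{-y}(\kappa-k_g(y))$. This kind has probability at most $1/2$.

\smallskip\noindent
{\bf Empty.} With the remaining probability, all entries are zero.

\smallskip
Let $R\ge2N-1$ be an integer, and let $(I_t)$ be independent Bernoulli variables with mean $1/R$. Call $t$ a \emph{centre} if $I_t=1$ and $I_{t-1}=\dots=I_{t-R+1}=0$. Centres are at least $R$ days apart, and their density is
\[
\lambda=R^{-1}(1-1/R)^{R-1}\ge 1/(eR).
\]
We attach an independent storm to each centre, with its day $0$ at the centre. The windows of these storms are disjoint, and outside them we put $Z_t=0$. This defines the \emph{storm model} $(\kappa,g)$.

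\begin{proposition}\label{prop:storm}
The storm model $(\kappa,g)$ belongs to $\cP_r$ for all $r\ge R+2N-3$, with $C=\lambda\kappa/4$. Suppose that $q^\pm$ are twins for $G$, and that either $R=b+N-1$, or $G$ is mergeable and $R=2N-1$. If $b\le n$ and
\begin{equation}\label{eq:hidden}
A(g'-g)(y)=(4N-2)(\kappa'-\kappa),\qquad 0<y\le2L,
\end{equation}
then the laws of $(G(B_i))_{i\le n/b}$ under $(\kappa,g)$ and $(\kappa',g')$ are at total variation distance at most $2/n$.
\end{proposition}

\section{Asymptotic theory}\label{sec:theory}

Our first result is uniform over summaries. In particular, $G$ and $b$ may depend on $n$.

\begin{theorem}\label{thm:lower}
For every $m\ge1$ there are $c>0$ and $n_0$, depending only on $m$, with the following property. Let $n\ge n_0$ and $m<b\le n$, and let $G$ be a summary with $m$ components. Assume that $r\ge4b$, or that $G$ is mergeable and $r\ge4m$. Then $\cP_r$ contains two series whose return levels satisfy
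\[
\log\frac{z_T'}{z_T}\ge\frac{c}{\alpha(\log n)^m},\qquad T>11r,
\]
and for which the laws of $(G(B_i))_{i\le n/b}$ are at total variation distance at most $2/n$. Hence $\cR_n(G)\ge c/(4\alpha(\log n)^m)$.
\end{theorem}

For power sums we can give the rate for every choice of exponents. The stable sums method corresponds to $m=1$ and $p_1=\alpha$.

\begin{theorem}\label{thm:powers}
Fix $m\ge1$, $r\ge4m$, $\eta\in(0,1)$ and $\bar p<\infty$. For all large $n$, all $m<b\le n^{1-\eta}$ and all distinct $p_1,\dots,p_m\in(0,\bar p]$,
\[
\cR_n(S_{p_1},\dots,S_{p_m})\ \asymp\ \prod_{i=1}^m\Big(|p_i-\alpha|+\frac1{\log n}\Big).
\]
The implied constants depend only on $m,r,\eta,\bar p$ and $\alpha$.
\end{theorem}

For a fixed block length, only finitely many rates are possible.

\begin{theorem}\label{thm:classification}
Fix $b\ge2$, $r\ge4b$ and a summary $G$ with $m$ components. If $G$ is lossless, then $\cR_n(G)\asymp n^{-1/2}$. If $G$ is lossy, then
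\[
\cR_n(G)\asymp(\log n)^{-\nu_\alpha(G)}
\qquad\text{and}\qquad
\sum_{p>0}\nu_p(G)\le\min(m,b-1).
\]
Each of the values $0,\dots,b-1$ of $\nu_\alpha$ is taken by some lossy summary.
\end{theorem}

The constant can be computed when the blocks are independent. This is a natural model when a block is a whole season, or one day of records at $b$ stations. Let $\cR_n^*(G)$ be defined as in \eqref{eq:risk}, with the supremum taken over independent, identically distributed, non-negative, regularly varying blocks whose coordinates all satisfy \eqref{eq:pareto} with the same $C\in[1/(11b),1]$, and with $T>11b$.

\begin{theorem}\label{thm:constant}
Fix $b\ge2$ and a lossy summary $G$ with $\nu=\nu_\alpha(G)\ge1$. For $x\ne0$ put
\[
V(x)=\sum_{t=1}^b\frac{x_t^\alpha}{S_\alpha(x)}\Big(\log\frac{x_t^\alpha}{S_\alpha(x)}\Big)^{\nu},
\]
and let $\omega$ be the supremum of $V(x)-V(x')$ over non-zero $x,x'$ with $G(x)=G(x')$. Then
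\[
\lim_{n\to\infty}(\log n)^\nu\,\cR^*_n(G)=\frac{4^{\nu-1}\omega}{\alpha}.
\]
In particular, $\cR_n^*(S_\alpha)\sim\log b/(\alpha\log n)$.
\end{theorem}

The least favourable series above depend on $n$. For the $\alpha$-power sums, almost the same bound holds for one fixed series.

\begin{proposition}\label{prop:fixed}
Let $2\le b_n\le n$, and let $\widehat z_n$ be any estimators of $z_T$, $T>44$, based on the $\alpha$-power sums of the blocks of length $b_n$. For every positive sequence $\gamma_n\to0$, there is a series in $\cP_4$ such that
\[
\P\big(|\log(\widehat z_n/z_T)|\ge\gamma_n/\log n\big)\ge1/3\qquad\text{for infinitely many }n .
\]
\end{proposition}

\begin{remark}
The lower bounds apply to Algorithm 1 of \cite{BN} when it is run with the true $\alpha$. They cover its likelihood ratio test, its bootstrap, and any choice of the block length, made from the sums, among the multiples of some $b\ge2$. They also apply to its multivariate version: if the same series is copied at all stations, then the spatial weights and their estimates equal one. They do not cover procedures which use further statistics of the daily values, such as a Hill estimate computed from the same record, or sums over sliding blocks.
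\end{remark}

\begin{remark}
Consider a confidence interval, built on the $\alpha$-power sums, which has coverage at least $0.95$ throughout $\cP_4$. Under either series of Theorem~\ref{thm:lower}, it contains both return levels with probability at least $0.9-2/n$. Its length on the logarithmic scale is then at least $c/(\alpha\log n)$. Intervals whose length decreases like a power of $n$ therefore cannot be uniformly valid.
\end{remark}

\begin{remark}
In the setting of Theorem~\ref{thm:classification}, a summary allows uniformly consistent estimation if and only if it determines $S_\alpha$. This singles out the statistic of \cite{BN}. Moreover, a lossy summary can do so for at most $m$ values of the tail index, so it has to be tuned to $\alpha$.
\end{remark}

\begin{remark}
Neither symmetry nor the scale-free property can be dropped from Theorem~\ref{thm:lower}. For fixed $b$ and $r$, each of the statistics $x_1$ and $\sum_t\min((x_t-1)_+,1)$ gives the rate $n^{-1/2}$. The first is not symmetric. The second is not scale-free, since it has a threshold built in.
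\end{remark}

\section{Conclusions}\label{sec:conclusions}

Summing $\alpha$-th powers removes the effect of clustering on return levels, but it does not remove the effect of a slow change of clustering with the level. Among the summaries considered here, no single statistic has a better minimax rate. Each further statistic can gain one factor of $\log n$, and the entropy of the block gains the first of them. For a fixed block length $b$ and $r\ge4b$, a polynomial rate requires all the order statistics.

These are worst-case statements, and they do not conflict with the good results of \cite{BN} on independent and max-autoregressive models. They show that a polynomial guarantee for stable sums needs an assumption on the convergence of the cluster shape, in addition to assumptions on the margin and on the memory. We have not determined the rates under such an assumption. The exact constant for a stationary series, where storms may straddle two blocks, also remains open.

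\appendix
\section{Proofs}

We write $c$ and $K$ for positive constants which may change from line to line. We work on the scale of $Z_t=X_t^\alpha$.

\subsection{Proof of Proposition~\ref{prop:storm}}

\emph{The model belongs to $\cP_r$.} Attach an independent storm to every day, and use only those attached to centres. Then $Z_t$ is a fixed function of the storms and the variables $I_s$ with $t-N-R+2\le s\le t+N-1$. Hence the series is stationary and $(R+2N-3)$-dependent.

The signs $\sigma(\bt)$ add up to one. A cluster of amplitude $e^y$ therefore has the profile $q^\pm$ with probability $\frac12\pm g(y)/(4N-2)$. For $y>0$, the expected number of amounts in a storm which come from a cluster and have their logarithm in $dy$ is
\[
\frac14\sum_{\pm}\sum_l q_l^\pm e^{-y}\Big(\frac12\pm\frac{g(y-\log q_l^\pm)}{4N-2}\Big)dy=\frac14e^{-y}k_g(y)\,dy .
\]
Adding the single days gives $\frac14\kappa e^{-y}dy$. As the windows are disjoint, \eqref{eq:pareto} holds with $C=\lambda\kappa/4$. Since $R\le r$ and $4e<11$, we have $C\ge1/(11r)$.

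A non-empty storm is one of finitely many fixed vectors multiplied by $e^y$. Since $g$ tends to zero, the density of $y$ for each of these vectors is asymptotic to a constant times $e^{-y}$. Given the centres, different storms are independent. Hence, given $Z_0>u$, the storm covering day $0$, divided by $u$, converges in law as $u\to\infty$, and the other storms become negligible. So the series is regularly varying.

\emph{The signed placements cannot be cut.} For each $l$, the signed law of $t_l$ is
\begin{equation}\label{eq:signed}
\sum_{\bt}\sigma(\bt)\delta_{t_l}
=\sum_{j=1}^N\delta_{l-j}-\sum_{j=1}^{l-1}\delta_{l-j}-\sum_{j=l}^{N-1}\delta_{l-j-1}=\delta_0 .
\end{equation}
Extend the grid of blocks to $\mathbb Z$, and count days from a given centre. Each placement allocates the labels $1,\dots,N$ to blocks. Since $t_N-t_1\le N\le b$, at most one block boundary lies between $t_1$ and $t_N$. An allocation which uses two blocks is thus an event $\{t_l\le s<t_{l+1}\}$, where $s$ is the last day of a block. Its indicator is $\1(t_l\le s)-\1(t_{l+1}\le s)$, so its signed mass is zero by \eqref{eq:signed}.

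The other allocations put all labels in one block. Let $J$ be the block of the centre. By \eqref{eq:signed} for $l=1$, the allocation of all labels to $J$ has signed mass one, and every other allocation has signed mass zero. In particular, some placement lies entirely in $J$.

\emph{Comparison of the two models.} Condition on the centres, whose law is the same in both models. At most $3n$ storms can affect the sample. We change their laws one at a time, keeping the values of the other storms fixed. The difference between the two laws of a storm has a cluster part and a remaining part.

The cluster part is
\[
\int_0^\infty\frac{e^{-y}(g'-g)(y)}{4(4N-2)}\sum_{\bt}\sigma(\bt)\big(\delta_{(e^yq^+,\bt)}-\delta_{(e^yq^-,\bt)}\big)\,dy .
\]
As $G$ is symmetric, the summaries depend on $\bt$ only through its allocation. The image of the inner sum is therefore the difference of two point masses. They can differ only in block $J$, where the summaries are $G(e^yq^+,v)$ and $G(e^yq^-,v)$. Here $v\in[0,\infty)^{b-N}$ lists the other entries of $J$. If $R=b+N-1$, no other window meets $J$, so $v=0$, and the two summaries agree because $G$ is scale-free. If $G$ is mergeable, they agree for every $v$. In both cases the image of the cluster part is zero.

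By \eqref{eq:hidden}, the two densities of single days agree on $(0,2L]$. Elsewhere they differ by at most $e^{-y}/2$. Together with the empty storm, this contributes at most $n^{-2}/2$ to the total variation distance. Summing over the storms gives the result. \qed

\subsection{Three lemmas on profiles}

\begin{lemma}\label{lem:solve}
Let $q^\pm\in[0,\infty)^N$ have sums at most $1/2$, and let $H$ be the largest value of $|\log q_l^\pm|$ over the non-zero entries. Suppose that $L\ge H$, that $0<\rho\le1/L$, and that $\mu=\min_{|z|=\rho}|\Delta(z)|>0$. Put $\delta=e^{-3}\mu/(4N-2)$. Then $\delta\le1$, and there is a Borel function $g$ with $|g|\le1$, vanishing on $(3L,\infty)$, such that $Ag=(4N-2)\delta$ on $(0,2L]$.
\end{lemma}

\begin{proof}
We have $\mu\le e^{\rho H}\le e$, so $\delta\le1$. For $0<y\le3L$ put
\[
g(y)=\frac{e^{-3}\mu}{2\pi i}\oint_{|z|=\rho}\frac{e^{-zy}}{z\,\Delta(z)}\,dz ,
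\]
and put $g(y)=0$ for $y>3L$. The function $g$ is real, by conjugate symmetry, and $|g|\le1$ because $\rho y\le3$. For $y\le2L$, the arguments of $g$ in \eqref{eq:A} lie in $(0,3L]$. Since $A$ multiplies $e^{-zy}$ by $\Delta(z)$, Cauchy's formula gives $Ag(y)=e^{-3}\mu$.
\end{proof}

Suppose in addition that the profiles are twins, and that $R$ and $r$ are as in Proposition~\ref{prop:storm}. The models $(1,0)$ and $(1+\delta,g)$ then satisfy \eqref{eq:hidden}, and
\begin{equation}\label{eq:gap}
\log(z_T'/z_T)=\alpha^{-1}\log(1+\delta)\ge\delta/(2\alpha).
\end{equation}
By the triangle inequality, the two risks of any estimator add up to at least $(1-2/n)\log(z_T'/z_T)$. Hence, for $n\ge4$,
\begin{equation}\label{eq:twopoint}
\cR_n(G)\ \ge\ \frac14\log\frac{z_T'}{z_T}\ \ge\ \frac{e^{-3}}{8\alpha(4N-2)}\,\min_{|z|=\rho}|\Delta(z)| .
\end{equation}

\begin{lemma}\label{lem:zeros}
Let $q^\pm\in[0,\infty)^N$ not be permutations of each other. Then $\Delta$ has at most $N-1$ zeros in $(-1,\infty)$. If all entries are positive, the entire function $\Delta(z)/(1+z)$ has at most $N-1$ real zeros. Zeros are counted with multiplicity.
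\end{lemma}

\begin{proof}
Put $h(x)=\#\{l:q_l^+>e^x\}-\#\{l:q_l^->e^x\}$. This step function is not identically zero, and
\[
\frac{\Delta(z)}{1+z}=\int_{\R} e^{(1+z)x}h(x)\,dx,\qquad z>-1 .
\]
If all entries are positive, $h$ has compact support and the formula holds for all $z$. List the $2N$ entries in decreasing order. Take a step $+1$ for each entry of $q^+$ and a step $-1$ for each entry of $q^-$. This walk returns to zero after $2N$ steps, so it has at most $N$ excursions. The successive values of $h$, read from right to left, form a subsequence of the walk. Hence $h$ changes sign at most $N-1$ times.

We conclude by Descartes' rule for Laplace transforms \cite[Part Five]{PS}: in its interval of convergence, the transform has no more zeros than $h$ has changes of sign. This rule follows from Rolle's theorem by induction. Indeed, multiplying by $e^{-zx_0}$ and differentiating in $z$ removes a change of sign at $x_0$.
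\end{proof}

Let $\mathbb S^m$ be the unit sphere of $\R^{m+1}$. For $u\in\mathbb S^m$ put
\[
q_l(u)=\exp(u_l-3l),\qquad l=1,\dots,m+1 .
\]
These profiles are strictly decreasing in $l$, so $q(u)$ and $q(-u)$ are not permutations of each other. Their sums are less than $1/2$, and $H\le3m+4$. We write $\Delta_u$ for the function \eqref{eq:Delta} with $q^\pm=q(\pm u)$.

\begin{lemma}\label{lem:borsuk}
If a summary $G$ has $m<b$ components, then $q(u)$ and $q(-u)$ are twins for some $u\in\mathbb S^m$. In particular, $G$ is lossy.
\end{lemma}

\begin{proof}
By the Borsuk--Ulam theorem, every continuous map from $\mathbb S^m$ to $\R^m$ takes the same value at some pair of antipodal points. Apply it to $u\mapsto G(q(u),0)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Take the twins of Lemma~\ref{lem:borsuk}, so that $N=m+1$. The range $R+2N-3$ is at most $4b$ when $R=b+N-1$, and it equals $4m$ when $R=2N-1$. So Proposition~\ref{prop:storm} applies. By \eqref{eq:gap} and \eqref{eq:twopoint}, it suffices to find $\rho\le1/L$ such that $|\Delta_u|\ge cL^{-m}$ on $|z|=\rho$.

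We use the following fact. Given at most $m$ complex numbers $\zeta_i$, there is $\rho\in[1/(2L),1/L]$ such that
\begin{equation}\label{eq:circle}
|z-\zeta_i|\ge c\,(|\zeta_i|+1/L)\qquad\text{for all $i$ and all }|z|=\rho,
\end{equation}
where $c$ depends only on $m$. Indeed, a comparison of lengths gives $\rho$ in this interval at distance at least $1/((4m+4)L)$ from every $|\zeta_i|$. This proves \eqref{eq:circle} when $|\zeta_i|\le3/L$. For larger $|\zeta_i|$, use $|z-\zeta_i|\ge|\zeta_i|-1/L$.

Let $Q_u$ be the Taylor polynomial of order $m$ of $\Delta_u$ at zero. It is non-zero for every $u\in\mathbb S^m$, by Lemma~\ref{lem:zeros}. By compactness, the absolute values of its coefficients add up to at least $c$. Write $Q_u(z)=a\prod_i(z-\zeta_i)$, with at most $m$ factors. Then $|a|\prod_i(1+|\zeta_i|)\ge c$, and \eqref{eq:circle} gives $|Q_u|\ge cL^{-m}$ on a suitable circle $|z|=\rho$. On that circle $|\Delta_u-Q_u|\le KL^{-m-1}$, uniformly in $u$. The claim follows for $n\ge n_0(m)$. \qed

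\subsection{The error of the algorithm}

\begin{lemma}\label{lem:remainder}
Let $Z_1,\dots,Z_b$ be non-negative and $r$-dependent, with $\P(Z_t>z)\le1/z$ for all $z>0$. Let $\eta$ and $\cD$ be as in Section~\ref{sec:inputs}. Let $w$ be any compactly supported function such that $w^{(j-1)}$ is Lipschitz, and define $\Phi$ as in Section~\ref{sec:algo}. Then
\[
\E\Big|\Phi-\sum_{t=1}^bZ_tw(\log Z_t)\Big|\le Kb\int|\cD w(y)|\,\big(1+be^{-(1-\eta/2)y}\big)\,dy ,
\]
where $K$ depends only on $j$, $r$ and $\eta$.
\end{lemma}

\begin{proof}
Let $\Gamma(v)$ be the divided difference of $\epsilon\mapsto e^{\epsilon v}$ at $\epsilon_1,\dots,\epsilon_j$. It solves $\cD\Gamma=0$, with $\Gamma^{(i)}(0)=0$ for $i<j-1$ and $\Gamma^{(j-1)}(0)=1$. By variation of constants,
\[
w(x)-f_Y(x)=\int_Y^x\Gamma(x-y)\,\cD w(y)\,dy .
\]
The mean value theorem for divided differences gives
\[
|\Gamma(v)|\le|v|^{j-1}e^{\eta|v|/8}\le Ke^{\eta|v|/4}.
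\]
Put $a=1-\eta/4$ and $U_t(y)=\min(1,Z_te^{-y})^a$. Note that $\log Z_t\le Y$ for all $t$. If $\log Z_t\le y$, then $Z_t|\Gamma(\log Z_t-y)|\le Ke^yU_t(y)$. If $y\le Y$, then $\sum_t(Z_te^{-y})^{1+\epsilon_1}\ge1$, and since $a\le1+\epsilon_1$ this implies $\sum_tU_t(y)\ge1$. Therefore
\[
\Big|\Phi-\sum_tZ_tw(\log Z_t)\Big|\le K\int|\cD w(y)|\,e^y\Big(\sum_tU_t(y)\Big)^2dy .
\]
As $1/2<a<1$, the tail bound gives $\E U_t(y)^2\le Ke^{-y}$ and $\E U_t(y)\le Ke^{-ay}$. By $r$-dependence,
\[
\E\Big(\sum_tU_t(y)\Big)^2\le K\big(be^{-y}+b^2e^{-2ay}\big).
\]
Since $2a-1=1-\eta/2$, the lemma follows.
\end{proof}

Now take $w$ as in Section~\ref{sec:inputs}. On its support,
\[
(1-\eta/2)y\ge(1-\eta/2)^2L\ge\log b .
\]
Also $\|w^{(i)}\|_1\le KL^{-i}$ for $i\le j$, so expanding $\cD$ gives $\|\cD w\|_1\le K\prod_i(|\epsilon_i|+1/L)$. By \eqref{eq:unbiased}, the average of $Z_tw(\log Z_t)$ over the days in the blocks has mean $C$. Its variance is at most $Kn^{-1}\int e^yw(y)^2dy\le Kn^{-\eta/4}$. The logarithm is Lipschitz on $[1/(11r),1]$. Hence Lemma~\ref{lem:remainder} yields
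\begin{equation}\label{eq:upper}
\sup_{\cP_r}\E\big|\log(\widehat z_T/z_T)\big|\le K\prod_{i=1}^j\big(|\epsilon_i|+1/L\big).
\end{equation}
For $j=0$, the same bound holds with a constant estimator.

\subsection{Proof of Theorem~\ref{thm:powers}}

Put $\epsilon_i=p_i/\alpha-1$. The upper bound is \eqref{eq:upper}, applied to the exponents with $|\epsilon_i|\le\eta/8$. Each of the other factors in the product is bounded below.

For the lower bound, power sums are mergeable, and we take the twins of Lemma~\ref{lem:borsuk} with $R=2m+1$. Then $\Delta_u(\epsilon_i)=0$ for all $i$, so
\[
\Delta_u(z)=(1+z)\,F(z)\prod_{i=1}^m(z-\epsilon_i)
\]
with $F$ entire. We claim that $|F(z)|\ge c$ for $|z|\le c$, uniformly over all such $u$ and all distinct $\epsilon_i\in(-1,\bar p/\alpha-1]$.

Suppose not. Then there are sequences of parameters, and points $\zeta_k\to0$, with $F_k(\zeta_k)\to0$. Along a subsequence, $u$ tends to some $u^*\in\mathbb S^m$ and each $\epsilon_i$ tends to a real number $\epsilon_i^*$. The functions $F_k$ converge uniformly on every large circle. By the maximum principle, they converge locally uniformly to an entire function $F^*$, and $F^*(0)=0$. Thus
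\[
\Delta_{u^*}(z)/(1+z)=F^*(z)\prod_{i=1}^m(z-\epsilon_i^*)
\]
has at least $m+1$ real zeros, counted with multiplicity. This contradicts Lemma~\ref{lem:zeros}.

By the claim and \eqref{eq:circle}, for large $n$ there is $\rho\le1/L$ such that $|\Delta_u|\ge c\prod_i(|\epsilon_i|+1/L)$ on $|z|=\rho$. We conclude by \eqref{eq:twopoint}. \qed

\subsection{Proof of Theorem~\ref{thm:classification}}

A lossless summary gives the number of exceedances of the level $1$. Their frequency estimates $C$ without bias and with variance $O(1/n)$. Conversely, take independent observations which satisfy \eqref{eq:pareto} and equal zero with probability $1-C$. Estimating $C$ is then a binomial problem, whose minimax error is of order $n^{-1/2}$.

Let $G$ be lossy. For any twins, $\Delta$ vanishes at $p/\alpha-1$ to order at least $\nu_p(G)$, for every $p>0$. There are twins of length $b$ which are not permutations of each other. If $m<b$, Lemma~\ref{lem:borsuk} also gives such twins of length $m+1$. The bound on $\sum_p\nu_p(G)$ now follows from Lemma~\ref{lem:zeros}.

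Put $\nu=\nu_\alpha(G)$. The upper bound on the risk is \eqref{eq:upper} with $j=\nu$ and all $\epsilon_i=0$. By the definition of $\nu$, there are twins of length $b$ for which $\Delta$ vanishes at zero to order exactly $\nu$. Rescaling both by a factor $a$ multiplies $\Delta$ by $a^{1+z}$, so we may assume that their sums are at most $1/2$. Then \eqref{eq:twopoint}, with $R=2b-1$ and $\rho=1/L$, gives $\cR_n(G)\ge cL^{-\nu}$.

Finally, the block maximum is lossy and has order zero. For $1\le j<b$, the map $(M_{\alpha,0},\dots,M_{\alpha,j-1})$ is scale-free by the binomial formula, so it is a summary. It is lossy by Lemma~\ref{lem:borsuk}. Its order is at least $j$ by definition, and at most $j$ by the bound just proved. \qed

\subsection{Proof of Theorem~\ref{thm:constant}}

Let $P_\nu$ be the Chebyshev polynomial of degree $\nu$ on $[0,1]$. Its leading coefficient is $2^{2\nu-1}$. It is bounded by one on $[0,1]$, and it takes the values $\pm1$ alternately at $\nu+1$ points $s_0<\dots<s_\nu$. The function $V$ is bounded, so $\omega<\infty$. Fix $\varepsilon\in(0,1/2)$.

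\emph{Lower bound.} The summary determines $S_\alpha$ and is scale-free. So we can choose twins $q^\pm$ of length $b$, both of sum one, whose values of $V$ differ by at least $(1-\varepsilon)\omega$. Let $H$ be the largest value of $|\log q_l^\pm|$ over their non-zero entries. Choose a smooth, compactly supported function $\tau$ with $|\tau|\le1$ and $\tau=(1-\varepsilon)P_\nu$ on $[0,1]$. Put $g(y)=\tau(y/((1+\varepsilon)L))$.

The sums $\sum_lq_l^\pm(\log q_l^\pm)^i$ agree for $i<\nu$. Taylor's formula therefore shows that $\sup|Ag|=O(L^{-\nu})$. It also shows that, on $(0,(1+\varepsilon)L-H]$, the function $Ag$ equals a constant $2\beta$ with
\[
|\beta|\ge\frac{(1-\varepsilon)^2\,4^{\nu-1}\omega}{(1+\varepsilon)^\nu L^\nu}.
\]

Define a block as follows. With probability $1/4$ it equals $e^yq^\pm$, where $y$ is standard exponential and the sign has probability $(1\pm g(y))/2$. It equals $(e^y,0,\dots,0)$ with the defective density
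\[
\tfrac14e^{-y}\big(\varepsilon+\beta-Ag(y)/2\big),\qquad y>0,
\]
which is positive for large $n$. Otherwise it is zero. Finally, permute its coordinates uniformly at random. The block is regularly varying. As in the proof of Proposition~\ref{prop:storm}, its coordinates satisfy \eqref{eq:pareto} with $C=(1+\varepsilon+\beta)/(4b)$.

Define a second model by replacing $(g,\beta)$ with $(-g,-\beta)$. Since $G(e^yq^+)=G(e^yq^-)$, the two laws of a summary differ only through the single amounts with $y>(1+\varepsilon)L-H$ and the resulting mass of the zero block. Their total variation distance is $O(n^{-1-\varepsilon})$ per block, so it tends to zero for the whole sample. The two-point argument gives
\[
\cR_n^*(G)\ge\frac{1-o(1)}{2\alpha}\log\frac{1+\varepsilon+|\beta|}{1+\varepsilon-|\beta|}\sim\frac{|\beta|}{\alpha(1+\varepsilon)} .
\]
Letting $\varepsilon\to0$ proves the lower bound.

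\emph{Upper bound.} Write the divided difference at $s_0,\dots,s_\nu$ as $\sum_ia_if(s_i)$. It equals $\int f^{(\nu)}\psi_0/\nu!$ for all smooth $f$, where $\psi_0$ is a probability density on $[0,1]$, the B-spline with these knots \cite{deboor}. The $a_i$ alternate in sign, so taking $f=P_\nu$ shows that $\sum_i|a_i|=2^{2\nu-1}$. Thus $\psi_0^{(\nu)}$ is a measure of total variation $\nu!\,2^{2\nu-1}$. Shrinking the support slightly and smoothing, we obtain a smooth density $\psi$, compactly supported in $(0,1)$, with
\[
\|\psi^{(\nu)}\|_1\le(1+\varepsilon)\,\nu!\,2^{2\nu-1}.
\]
Put $w(y)=\psi(y/L)/L$.

For a non-zero block write $S=\sum_tZ_t$, and let $\Phi_j$ be the statistic $\Phi$ with $\cD=(d/dy)^j$. Then $G$ determines $\Phi_\nu$, and
\[
\Phi_{\nu+1}=\Phi_\nu+S\,V\,w^{(\nu)}(\log S)/\nu! .
\]
Let $\overline V$ be the average of the supremum and the infimum of $V$ on the level set of $G$ which contains the block. Then $|V-\overline V|\le\omega/2$. Moreover $\overline V$ is a Borel function of $G$, because the images under $G$ of $\{V>t\}$ and $\{V<t\}$ are $\sigma$-compact. We use the statistic
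\[
\overline\Phi=\Phi_\nu+S\,\overline V\,w^{(\nu)}(\log S)/\nu! ,
\]
and put $\overline\Phi=0$ for a zero block.

Lemma~\ref{lem:remainder} applies to any block, with $r=b$ and $\eta=1/2$. For $j=\nu+1$ it gives $\E\Phi_{\nu+1}=bC+O(L^{-\nu-1})$. For $j=1$ and the Lipschitz function $|w^{(\nu)}|$, it gives
\[
\E\big[S\,|w^{(\nu)}(\log S)|\big]=bC\,\|w^{(\nu)}\|_1+O(L^{-\nu-1}).
\]
Consequently, uniformly over the model,
\[
\big|\E\overline\Phi/b-C\big|\le(1+\varepsilon)\,C\,4^{\nu-1}\omega L^{-\nu}+O(L^{-\nu-1}).
\]

For some $\gamma>0$ we have $|\overline\Phi|\le KS\,\1(S\le n^{1-\gamma})$, and $\P(S>s)\le b^2/s$. So the average of $\overline\Phi/b$ over the blocks has variance $O(n^{-\gamma})$. Let $\widehat C$ be its projection on $[1/(11b),1]$. Since
\[
|\log(\widehat C/C)|\le|\widehat C-C|/C+K(\widehat C-C)^2,
\]
we obtain $\limsup_nL^\nu\cR_n^*(G)\le(1+\varepsilon)4^{\nu-1}\omega/\alpha$. Letting $\varepsilon\to0$ proves the upper bound.

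For $G=S_\alpha$ we have $\nu=1$, and $-V$ is the entropy of an arbitrary probability vector of length $b$. Hence $\omega=\log b$. \qed

\subsection{Proof of Proposition~\ref{prop:fixed}}

Take $q^+=(1/4,1/4)$, $q^-=(1/2,0)$ and $R=3$. These profiles are twins for $S_\alpha$ at every block length $b\ge2$, and their storm models lie in $\cP_4$. The function $\Delta(z)=(4^{-z}-2^{-z})/2$ has a simple zero at the origin. For large $n$, Lemma~\ref{lem:solve} with $\rho=1/\log n$ gives $(\delta_n,g_n)$ with $\delta_n\ge c/\log n$.

Choose $n_1<n_2<\cdots$ growing so fast that the numbers $a_i=\sqrt{\gamma_{n_i}}$ satisfy $\sum_ia_i\le1$ and $\sum_{k>i}a_k=o(a_i/n_i)$. We define parameters $\vartheta_i$ recursively, starting from $\vartheta_0=(1,0)$. The two candidates for $\vartheta_i$ are
\[
\vartheta_{i-1}\qquad\text{and}\qquad\vartheta_{i-1}+a_i(\delta_{n_i},g_{n_i}).
\]
They satisfy \eqref{eq:hidden} for $n=n_i$, and the logarithms of their return levels differ by at least $2ca_i/\log n_i$. By Proposition~\ref{prop:storm}, under one of them the error of $\log\widehat z_{n_i}$ is at least $ca_i/\log n_i$ with probability at least $1/2-1/n_i$. Let $\vartheta_i$ be that candidate.

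The sequence $\vartheta_i$ converges uniformly to a pair $\vartheta=(\kappa,g)$ with $\kappa\in[1,2]$ and $|g|\le1$. The function $g$ tends to zero at infinity, being a uniform limit of functions with bounded support. So $\vartheta$ defines a series in $\cP_4$. The uniform distance from $\vartheta_i$ to $\vartheta$ is $o(a_i/n_i)$, and the law of a storm is a Lipschitz function of the parameters in total variation. Replacing $\vartheta_i$ by $\vartheta$ therefore changes the law of the first $n_i$ observations by $o(1)$, and changes $\log z_T$ by $o(a_i/\log n_i)$. Since $a_i/\gamma_{n_i}\to\infty$, the conclusion holds at $n_i$ for all large $i$. \qed

\end{document}
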